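# Near Optimal Algorithms for Submodular Programs with Hidden Cooperative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study submodular programs whose cost is a sum of a constant number of concave over modular functions. Iyer and Bilmes obtain near optimal guarantees for such costs, in contrast with the roughly $\sqrt n$ hardness of general submodular costs. However, their algorithm reads the individual summands, whereas the hardness results concern value oracles. We ask whether low rank still helps when the summands are hidden, and show that it does. For every fixed rank and every fixed $\epsilon>0$, a randomized polynomial time algorithm uses value queries alone to construct affine functions whose minimum is within a factor $1+\epsilon$ of the cost on every set. It needs no smoothness, separation or bound on the weights. This gives a PTAS for cooperative cuts, paths and matchings, and recovers the guarantees of Iyer and Bilmes for the cover, knapsack and ratio problems. Hiding the summands does have a price: already at rank two, $n^{\Omega(1/\epsilon)}$ queries are necessary and there is no FPTAS.

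## 1 Introduction

Submodular functions are a standard model for costs with economies of scale. Let $V$ be a set of $n\ge2$ elements, and write $f(X|Y)=f(X\cup Y)-f(Y)$. The function $f:2^V\to\mathbb R$ is *monotone submodular* if the gain $f(j|Y)$ of each element is nonnegative and does not increase as $Y$ grows. We take $f(\emptyset)=0$ throughout.

For a monotone submodular cost $f$ and a monotone submodular coverage function $g$, Iyer and Bilmes [10] consider four programs:

$$\text{Problem 1: }\min\{f(X)\mid X\in\mathcal C\},\qquad \text{Problem 2: }\min\{f(X)\mid g(X)\ge c\},$$

$$\text{Problem 3: }\max\{g(X)\mid f(X)\le b\},\qquad \text{Problem 4: }\min\{f(X)/g(X)\mid \emptyset\subsetneq X\subsetneq V\}.$$

Here $\mathcal C$ is a combinatorial family, such as the cuts or perfect matchings of a graph. They show that all four problems become much easier on the following class.

**Definition 1.** A function has *rank at most $k$* if $f(X)=\sum_{i=1}^k\psi_i(w_i(X))$, where each $w_i$ is a nonnegative modular function and each $\psi_i$ is concave and nondecreasing with $\psi_i(0)=0$.

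Two things change between the general hardness results and the algorithm of [10]. The cost acquires low rank, and the algorithm is handed the $w_i$ and $\psi_i$. We ask which change is responsible for the improvement: *what can be done if $f$ has low rank but is available only through a value oracle?* Two settings illustrate the question.

**Sensor placement from quotes:** A contractor gives volume discounts on a few underlying resources, such as hardware, labor and transport. The customer can ask the total price of any placement, but sees neither the resource usage nor the discount schedules.

**Cooperative cuts and matchings:** A solver receives a routine that evaluates a cooperative edge cost. The edge groups and concave functions inside that routine are not exposed.

There is a reason to expect a negative answer. The $\Omega(\sqrt{n/\log n})$ lower bound of Svitkina and Fleischer [17] uses the function $\min\{|X|,\ \beta+|X\setminus R|,\ \alpha\}$ with a hidden set $R$. This is a concave function of only two modular functions. Dependence on a few modular functions is therefore no help by itself.

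We show that *sums* behave differently. At every fixed rank, value queries suffice to approximate the cost everywhere within $1+\epsilon$, in a form that reduces Problems 1–4 to their modular versions (Theorem 6 and Corollary 7). To our knowledge, the best previous guarantee for this class in the oracle model was the roughly $\sqrt n$ factor available for all monotone submodular functions. We also show that the exponent of the running time must grow with $1/\epsilon$ (Theorem 8).

## 2 Background & Existing Algorithms

Existing methods replace $f$ by a surrogate that is easier to optimize. They differ in how much they must know about $f$.

**Supergradient based Algorithm (SGA):** This method optimizes modular upper bounds formed from the gains of $f$, and so needs only an oracle. Its approximation factor depends on curvature [11], and can be as large as the size of the optimal solution when the cost saturates.

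**Ellipsoidal Approximation based Algorithm (EA):** Goemans et al. [6] approximate any monotone submodular function everywhere within $O(\sqrt n\log n)$ using value queries. Cohavi and Dobzinski [4] give a faster construction with factor $\tilde O(\sqrt n)$. The refinement in [11] gives no improvement at curvature one, which already occurs for a single truncation $\min\{|X|,\alpha\}$.

**Piece-wise Linear Approximation based Algorithm (PLA):** The algorithm of [10] replaces each $\psi_i$ by a piece-wise linear function and enumerates one piece per term. This expresses $f$, up to a factor $1+\epsilon$, as a minimum of affine functions. For fixed $k$ it is an FPTAS for Problem 1 whenever modular costs can be minimized over $\mathcal C$. Like the related schemes in [7, 12, 15], it requires the vectors $w_i$.

## 3 Improved Algorithms for Hidden Low-rank Sums

Our main result, Theorem 6, constructs the surrogate of PLA from an oracle. We first show that each term either reveals its weights through second differences of $f$, or is nearly linear. This gives an additive approximation on sets whose singleton gains have a bounded sum. A dynamic program then finds a cheap set whose contraction brings any given set into that range.

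We use the following conventions. Oracle answers are exact, and arithmetic has unit cost. For a vector $a$, we write $a(x)=\sum_j a(j)x_j$ and identify sets with their indicator vectors.

For the analysis, fix a representation of $f$. By interpolating between the subset sums of $w_i$, we may assume that $\psi_i$ is continuous and has finitely many linear pieces. Primes denote right derivatives. For such a concave function $\phi$, let $\mu_\phi(J)$ be the total loss of slope at breakpoints in the interval $J$. Thus $\mu_\phi((s,t])=\phi'(s)-\phi'(t)$, and for $x,y,z\ge0$,

$$\phi(z+x)+\phi(z+y)-\phi(z)-\phi(z+x+y)=\int_0^x\mu_\phi\big((z+s,\,z+s+y]\big)\,ds. \tag{1}$$

A contraction $f(\cdot|Y)$, restricted to elements outside $Y$, again has rank at most $k$. It has the same weights and shifted concave functions. The same holds for an average of contractions.

To *guess* an object is to try every possibility and pool the outputs. Each procedure guesses $O(\log n)$ bits, with a constant depending on $k$ and the accuracy. Runs that ask for more are stopped. In particular, a positive number $f(T)$ or $\sum_{j\in T}f(j|Y)$ can be guessed within a factor of two, since it lies between its largest singleton value and $n$ times that value.

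### 3.1 Recovering a single term

Fix a small constant $\zeta<1/(3k)$, and set

$$r=\lceil 8/\zeta\rceil,\qquad \gamma=\zeta^4/(800k).$$

Let $\delta>0$ be sufficiently small in terms of $k$ and $\zeta$. The expressions $O(\zeta)$, $O(\delta)$ and $O(1/\zeta)$ hide factors depending only on $k$.

A *normalized instance* consists of a set $E\subseteq V$, a known vector $v$, and an oracle for $h(X)=\sum_i\phi_i(a_i(X))$ of rank at most $k$, such that

$$0\le\phi_i'\le1,\qquad \sum_i a_i(j)\le v(j)\le\delta\quad(j\in E).$$

We call $v(X)$ the *mass* of $X$, and measure errors by

$$\|d\|=\max\Big\{\sum_j|d(j)|x_j \;:\; x\in[0,1]^E,\ v(x)\le2\Big\}.$$

If $|d(j)|\le\zeta v(j)$ outside a set on which $\sum_j|d(j)|=O(\zeta)$, then $\|d\|=O(\zeta)$.

For each $\sigma\in\{\delta,\delta/2,\dots\}$ with $\sigma\ge\zeta/n$, the *band* $E_\sigma$ consists of the elements with $\sigma/2<v(j)\le\sigma$. There are $O(\log n)$ bands, and their values $\sigma$ sum to at most $2\delta$. Elements in no band have total mass at most $\zeta$.

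We need two tools. The first lets us spread out the breakpoints of a term without knowing its weights.

**Lemma 1.** *Let $a$ assign weights in $[0,\sigma]$ to a set $U$, with $a(U)>0$. Let $P$ be a prefix of a uniformly random ordering of $U$, with length uniform in $\{0,\dots,|U|\}$. Every interval $J\subseteq[0,a(U)]$ of length $|J|\ge4\sigma$ satisfies*

$$\Pr[a(P)\in J]\ge \frac{|J|}{8a(U)}.$$

*Proof.* Let $N=|U|$, and let $P_t$ be the prefix of length $t$. In the walk $a(P_0),\dots,a(P_N)$, the steps with both endpoints in $J$ have total length at least $|J|-2\sigma\ge|J|/2$.

Consider the step from $t$ to $t+1$. If $t<N/2$, its expected length given the set $P_t$ is at most $2a(U)/N$. If $t\ge N/2$, the same bound holds given the set $P_{t+1}$. No prefix is used twice in this conditioning, so

$$\frac{|J|}2\le\frac{2a(U)}N\sum_{t=0}^N\Pr[a(P_t)\in J]\le4a(U)\Pr[a(P)\in J].\qquad\square$$

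The second tool removes all large second differences by contracting a set of small mass.

**Lemma 2.** *Given a normalized instance $\bar h$ on a set $F$ and a number $\beta>0$, we can find $D\subseteq F$ with $v(D)\le\beta$ such that*

$$I(A;A'):=\bar h(A|D)+\bar h(A'|D)-\bar h(A\cup A'|D)\le\frac k\beta\,v(A\cup A')^2$$

*for all disjoint $A,A'\subseteq F\setminus D$ with at most $2r$ elements each.*

*Proof.* Start with $D=\emptyset$. While some pair violates the inequality, add $A\cup A'$ to $D$. Let $d$ be the total decrease in the slopes of the $k$ terms at $D$ caused by one such addition. By (1), $I(A;A')\le v(A\cup A')\,d$. A violating pair therefore has mass less than $\beta d/k$. The values $d$ sum to at most $k$ over the whole process. $\square$

**Lemma 3.** *Consider term $i$ of a normalized instance, and put $e_i=\min\{2,\ a_i(E)-\zeta\}$. With suitable guesses, we find one of the following:*

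*(a) a vector $0\le\hat a_i\le v$ with $\|\hat a_i-a_i\|=O(\zeta)$;*

*(b) a set $D_i$ with $v(D_i)\le2\zeta$ and $\phi_i'(a_i(D_i))\le\phi_i'(e_i)+2\zeta$. In this case $e_i\ge3k\zeta$.*

*Proof.* If $e_i<3k\zeta$, then $\hat a_i=0$ satisfies (a). Otherwise, order $E$ by nondecreasing $v$, and guess the shortest prefix $U$ with $a_i(U)\ge4\gamma$. Then $a_i(U)\le5\gamma$. Every band $E_\sigma$ that meets $E\setminus U$ has $\sigma\ge\max_{j\in U}a_i(j)$. We consider only these bands.

Draw polynomially many independent copies of the random prefix $P$ of Lemma 1. The Dvoretzky–Kiefer–Wolfowitz inequality [14] says that an empirical distribution function from $N$ samples has uniform error greater than $\theta$ with probability at most $2e^{-2N\theta^2}$. Since $\sigma\ge\zeta/n$, we may therefore assume that every interval $J\subseteq[0,4\gamma]$ with $|J|\ge4\sigma$ contains $a_i(P)$ for at least a fraction $|J|/(50\gamma)$ of the samples.

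This is our only use of randomness. The final algorithm samples in this way polynomially many times, so polynomial sample sizes make its total failure probability at most $2^{-n}$. Lemmas 3–5 are understood to hold when no such failure occurs.

For a set $B\subseteq E\setminus U$ to be chosen, let $\bar h(X)$ be the sample average of $h(X|B\cup P)$. This is a normalized instance on $E\setminus(U\cup B)$, with concave functions $\bar\phi_1,\dots,\bar\phi_k$. Write $\mu=\mu_{\phi_i}$ and $\bar\mu=\mu_{\bar\phi_i}$. A breakpoint of $\phi_i$ at $a_i(B)+\tau$ is shifted into $J$ exactly when $a_i(P)\in\tau-J$. Hence

$$\bar\mu(J)\ge\frac{|J|}{50\gamma}\;\mu\big((a_i(B)+s,\ a_i(B)+4\gamma]\big)\qquad\text{if }J\subseteq(0,s]\text{ and }|J|\ge4\sigma. \tag{2}$$

We guess which of the following two cases holds.

**Case 1: $\mu((2\gamma,e_i])\le\zeta$.** Take $B=\emptyset$, and apply Lemma 2 with $F=E\setminus U$ and $\beta=\zeta$. Call $j\in F\setminus D$ *heavy* if $a_i(j)>\zeta v(j)$.

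Suppose each band has fewer than $2r$ heavy elements. Then the heavy elements, together with $U$ and $D$, have $a_i$-weight at most $4r\delta+5\gamma+2\zeta$. Thus $\hat a_i=0$ satisfies (a).

Otherwise, guess disjoint sets $A,A'$ of $r$ heavy elements each, all from one band $E_\sigma$. Put $D_i=D\cup A\cup A'$, which has mass at most $2\zeta$. Both $a_i(A)$ and $a_i(A')$ are at least $r\zeta\sigma/2\ge4\sigma$. Equations (1) and (2), with $s=a_i(D_i)$, give

$$\frac{(r\zeta\sigma/2)^2}{50\gamma}\,\mu\big((a_i(D_i),4\gamma]\big)\le I(A;A')\le\frac k\zeta(2r\sigma)^2.$$

So $\mu((a_i(D_i),4\gamma])\le800k\gamma/\zeta^3=\zeta$. Together with the case assumption, this proves (b).

**Case 2: $\mu((2\gamma,e_i])>\zeta$.** By averaging, some $t\in[2\gamma,e_i]$ has $\mu((t,t+\gamma])\ge\zeta\gamma/2$.

Guess a partition of $E\setminus U$ into $O(1/\zeta)$ consecutive parts $F$, each satisfying

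$$a_i\big(E\setminus(U\cup F)\big)\ge e_i.$$

Such a partition exists. Cut off parts of $a_i$-weight between $\zeta/4$ and $\zeta/2$ until their total weight reaches $2$ or the remainder weighs at most $\zeta/2$. The remainder is the last part.

We treat each part $F$ separately. Guess a prefix $B$ of $E\setminus(U\cup F)$ with $t-2\gamma\le a_i(B)\le t-\gamma$. By (2),

$$\bar\mu(J)\ge\zeta|J|/100\qquad\text{if }J\subseteq(0,\gamma]\text{ and }|J|\ge4\sigma. \tag{3}$$

Apply Lemma 2 on $F$ with $\beta=\gamma/2$. Fix a band, and put $W=(F\cap E_\sigma)\setminus D$ and $\kappa=\zeta\sigma^2/(30r)$. Call $j,j'\in W$ *twins* if

$$|I(j;A)-I(j';A)|\le\kappa\quad\text{for every }A\subseteq W\setminus\{j,j'\}\text{ with }|A|\le2r.$$

This can be tested with the oracle. Choose a maximal set of *centers*, no two of which are twins, and assign each other element to a center that is its twin. This partitions $W$ into clusters.

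*The number of clusters is bounded in terms of $k$ and $\zeta$.* For each term $m$, let $\Delta_m(x,y)$ be the left side of (1) for $\bar\phi_m$ at $z=a_m(D)$. Then

$$I(j;A)=\sum_m\Delta_m\big(a_m(j),a_m(A)\big).$$

By (1), $|\Delta_m(x,y)-\Delta_m(x',y)|$ is nondecreasing in $y$. Let $A_m$ maximize $a_m$ among subsets of $W$ of size at most $2r$. Give each $j\in W\setminus\bigcup_mA_m$ the signature

$$\big(\Delta_m(a_m(j),a_m(A_m))\big)_{m=1}^k.$$

Its $m$th coordinate lies between $0$ and $I(j;A_m)\le(2k/\gamma)(2r+1)^2\sigma^2$. Two elements whose signatures agree within $\kappa/k$ in every coordinate are twins. The ratio of this range to $\kappa/k$ depends only on $k$ and $\zeta$, and at most $2kr$ elements have no signature. This bounds the number of centers.

*Within a cluster, $a_i$ is nearly constant, with few exceptions.* Remove the center, and take a maximal family of disjoint pairs $(j,j')$ with $a_i(j)-a_i(j')>\zeta\sigma/2$. We claim that there are fewer than $2^{k+1}r$ pairs.

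If not, $2r$ of the pairs have the same set $\{m:a_m(j)\ge a_m(j')\}$. Let $A$ and $A'$ be the first and second members of $r$ of these pairs. Let $Q$ and $Q'$ be those of the other $r$. Consider

$$\Lambda=\bar h(A\cup Q'|D)+\bar h(A'\cup Q|D)-\bar h(A\cup Q|D)-\bar h(A'\cup Q'|D).$$

For each $m$, the differences $a_m(A)-a_m(A')$ and $a_m(Q)-a_m(Q')$ are both nonnegative or both negative. By (1), every term contributes a nonnegative amount to $\Lambda$. In particular, the other terms cannot cancel term $i$.

For term $i$, both differences are at least $4\sigma$, and $a_i(D\cup A\cup Q)\le\gamma/2+2r\delta\le\gamma$. Thus (1) and (3) give

$$\Lambda\ge16\zeta\sigma^2/100.$$

On the other hand, define $q(X)=\sum_{j\in X}\bar h(j|D)-\bar h(X|D)$. Then $q(X\cup j)=q(X)+I(j;X)$ for $j\notin X$, and

$$\Lambda=[q(A\cup Q)-q(A'\cup Q)]+[q(A'\cup Q')-q(A\cup Q')].$$

Each bracket is the result of $r$ single-element exchanges. Each exchange changes $q$ by at most $2\kappa$, because both elements are twins of the center. Hence $\Lambda\le4r\kappa=4\zeta\sigma^2/30$, a contradiction.

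After the center and the pairs are removed, the values of $a_i$ on the cluster lie in an interval of length $\zeta\sigma/2$. Guess a multiple of $\zeta\sigma/2$ in this interval, and use it as $\hat a_i(j)$ throughout the cluster, capped at $v(j)$. This takes constantly many bits per cluster, and $O(\log n)$ bits over all bands and parts. Set $\hat a_i=0$ elsewhere.

The error is at most $\zeta v(j)$ except on $U$, the sets $D$, the elements in no band, and the removed centers and pairs. The total error on these exceptions is at most

$$5\gamma+\zeta+O(1/\zeta)\,(\gamma/2+C_{k,\zeta}\,\delta),$$

where $C_{k,\zeta}$ depends only on $k$ and $\zeta$. For small $\delta$ this is $O(\zeta)$, proving (a). $\square$

### 3.2 Approximation at one scale

We now combine the terms.

**Lemma 4.** *For every $k$ and $\eta>0$ there is $\delta\in(0,1/2]$ with the following property. Let $h(X)=\sum_i\psi_i(w_i(X))$ have rank at most $k$ on $E$, and suppose $v(j):=h(j)\le\delta$ for all $j$. Write $H(x)=\sum_i\psi_i(w_i(x))$. Using an oracle for $h$, we can do the following in polynomial time.*

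*(i) Given a vector $0\le u\le v$, compute a list $\mathcal Z(u)$ of sets of mass at most $2$. For every $x\in[0,1]^E$ with $v(x)\le1$, some $Z\in\mathcal Z(u)$ satisfies $|h(Z)-H(x)|\le\eta$, $|u(Z)-u(x)|\le\eta$, and*

$$\psi_i'(w_i(Z))\,w_i(x)\le\psi_i'(w_i(x)/2)\,w_i(x)+\eta\qquad\text{for all }i. \tag{4}$$

*(ii) Compute a list $\mathcal U$ of vectors $0\le u\le v$. For every $T\subseteq E$ with $v(T)\le1$, some $u\in\mathcal U$ satisfies*

$$h(X)-u(X)\le h(T)-u(T)+\eta\qquad\text{whenever }v(X)\le2.$$

*Proof.* We first reduce to a normalized instance. Guess a set $M$ of at most $k$ elements that contains a heaviest element for each $w_i$. Put

$$s_i=\psi_i'(w_i(M)),\qquad a_i=s_iw_i,\qquad \phi_i(z)=\psi_i(w_i(M)+z/s_i)-\psi_i(w_i(M)),$$

with $\phi_i=0$ if $s_i=0$. Concavity gives $a_i(j)\le\psi_i(w_i(j))$, so $h(\cdot|M)$ is normalized on $E\setminus M$.

It suffices to prove (i) and (ii) for this instance, with $\phi_i,a_i$ in place of $\psi_i,w_i$. Indeed, we can then add $M$ to each set in (i), and extend each vector in (ii) by zero on $M$. Since $v(M)\le k\delta$, all values change by $O(\delta)$. Inequality (4) also transfers with error $O(\delta)$, because the restriction $x'$ of $x$ to $E\setminus M$ satisfies $s_iw_i(x)\le a_i(x')+k\delta$ and $w_i(M)+w_i(x')/2\ge w_i(x)/2$. From now on, $h$ and $H$ refer to the normalized instance.

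Apply Lemma 3 to each term. Let $\mathcal R$ be the set of terms with outcome (a). Define

$$D=\bigcup_{i\notin\mathcal R}D_i,\qquad a_0=\sum_{i\notin\mathcal R}\phi_i'(e_i)\,a_i.$$

Then $v(D)\le2k\zeta$. For $i\notin\mathcal R$, the slope of $\phi_i$ varies by at most $2\zeta$ on $[a_i(D_i),e_i]$. Also $a_i(D_i)\le2\zeta$, and $a_i(x)\le e_i+\zeta$ whenever $v(x)\le2$. Therefore

$$\Big|H(x)-a_0(x)-\sum_{i\in\mathcal R}\phi_i(a_i(x))\Big|=O(\zeta)\qquad\text{if }v(x)\le2. \tag{5}$$

Next we recover $a_0$. Put $d_i(s)=\phi_i(a_i(D)+s)-\phi_i(a_i(D))$. For $i\notin\mathcal R$ we have $a_i(D)+\delta\le e_i$. So for $j\notin D$,

$$\Big|h(j|D)-a_0(j)-\sum_{i\in\mathcal R}d_i(a_i(j))\Big|\le2\zeta v(j).$$

Each $d_i$ is 1-Lipschitz, and $d_i(s)/s\in[0,1]$ is nonincreasing. Consequently the ratios $d_i(\hat a_i(j))/\hat a_i(j)$ with $\hat a_i(j)>0$, rounded to multiples of $\zeta$, are specified by $O(1/\zeta)$ positions in the sorted order of $\hat a_i$. Guess these positions, and subtract the resulting estimates of $d_i(\hat a_i(j))$ from $h(j|D)$. Clip the result to $[0,v(j)]$, and use zero on $D$. This gives a vector $\hat a_0$ with $\|\hat a_0-a_0\|=O(\zeta)$.

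For (i), round the at most $k+3$ vectors $u$, $v$, $\hat a_0$ and $\hat a_i$ ($i\in\mathcal R$) down to multiples of $\zeta/n$. By dynamic programming, list one set for each attainable tuple of sums. Add $D$ to each set, and discard those whose mass together with $M$ exceeds $2$.

Given $x$, consider the polytope of points in the unit cube with the same rounded sums as $x$. A vertex of this polytope has at most $k+3$ fractional coordinates, and rounding them down changes each sum by $O(\delta)$. Thus some listed $Z\supseteq D$ agrees with $x$ within $O(\zeta)$ under $u$, $v$, $a_0$ and each $a_i$ with $i\in\mathcal R$. By (5), $|h(Z)-H(x)|=O(\zeta)$.

To check (4) for $i\in\mathcal R$, note that either $a_i(x)=O(\zeta)$ or $a_i(Z)\ge a_i(x)/2$. For $i\notin\mathcal R$, we have $a_i(x)/2\le e_i$, and so

$$\phi_i'(a_i(Z))\le\phi_i'(e_i)+2\zeta\le\phi_i'(a_i(x)/2)+2\zeta.$$

For (ii), consider $u^*=a_0+\sum_{i\in\mathcal R}\phi_i'(a_i(T))\,a_i$, which lies between $0$ and $v$. By concavity and (5), it satisfies the required inequality with error $O(\zeta)$. Guess its coefficients within $\zeta$, substitute the recovered vectors, and clip to $[0,v]$. The result $u$ has $\|u-u^*\|=O(\zeta)$.

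Taking $\zeta$ small enough makes every error at most $\eta$. $\square$

### 3.3 Finding the right scale

Lemma 4 measures error relative to the sum of singleton gains. On a set $T$, this sum can be as large as $nf(T)$. The next lemma closes that gap. Write $v_Y(j)=f(j|Y)$, which is zero for $j\in Y$.

**Lemma 5.** *For fixed $k$ and $\epsilon\in(0,1]$, there is a constant $C$ and a polynomial time algorithm that lists sets with the following property. For every $T$ with $f(T)>0$, some listed $Y$ satisfies*

$$f(Y\cup T)\le(1+\epsilon)f(T),\qquad v_Y(T)\le Cf(T).$$

*Proof.* Guess $f(T)$ within a factor of two, and rescale so that $1\le f(T)\le2$. Put

$$t_i=w_i(T),\qquad L=\lceil90/\epsilon\rceil,\qquad K=2^L,\qquad \eta=1/(14kK).$$

Take $\delta$ from Lemma 4. Guess the set $M\subseteq T$ consisting of the $\lceil4/\delta\rceil$ heaviest elements of $T$ for each $w_i$, or all of $T$ if it has fewer elements.

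Define $S(\tau)=\sum_i\tau t_i\,\psi_i'(\tau t_i/4)$. Its $i$th summand is at most $8[\psi_i(\tau t_i/4)-\psi_i(\tau t_i/8)]$. Hence the values $S(1),S(1/2),\dots$ sum to at most $16$. By guessing a residue class of exponents modulo $L$, we obtain scales $\tau_0<\dots<\tau_N$ with $N=O(\log n)$ and

$$\tau_{s+1}=K\tau_s,\qquad \tau_0\le1/n,\qquad K^{-2}<\tau_N\le K^{-1},\qquad \sum_sS(\tau_s)\le16/L.$$

The algorithm starts with the list $\{M\}$. At each new scale it extends the listed sets and then trims the list. For the analysis, define for $Y\supseteq M$

$$G_\tau(Y)=\sum_i\psi_i\big(\max\{w_i(Y),\tau t_i\}\big),\qquad \Phi_\tau(Y)=f(Y)+3\tau v_Y(T)-G_\tau(M).$$

The difference $G_\tau(Y)-G_\tau(M)$ is nonnegative and nonincreasing in $\tau$. For $\tau\le1/4$, we also have

$$G_\tau(Y)\le f(Y)+2\tau v_Y(T). \tag{6}$$

To see this, consider a term with $y=w_i(Y)<\tau t_i$. Every $j\in T\setminus Y$ has $w_i(j)\le w_i(M)<\tau t_i$. By concavity, its gain in this term is at least

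$$\frac{w_i(j)}{\tau t_i}\,[\psi_i(y+\tau t_i)-\psi_i(y)].$$

Summing over $j$ and using $w_i(T\setminus Y)\ge t_i/2$ proves (6).

**Extension.** Let $Y$ be listed at scale $\tau$, and put $\tau'=K\tau$. Guess $\rho$ between $\tau'v_Y(T)$ and $2\tau'v_Y(T)$. Apply Lemma 4(i), with $u=0$, to $h=f(\cdot|Y)/\rho$ on

$$E=\{j\notin Y:v_Y(j)\le\delta\rho\}.$$

The new candidates are $Y$ itself and the sets $Y\cup Z$. We claim that one candidate $Y'$ satisfies

$$f(Y')\le G_{\tau'}(Y)+S(\tau')+\eta\rho,\qquad \tau'v_{Y'}(T)\le S(\tau')+2k\eta\rho. \tag{7}$$

If $v_Y(T)=0$, this holds with $Y'=Y$ and $\rho=0$. Otherwise, take the set $Z$ that Lemma 4 provides for $x=\tau'\mathbf 1_{T\cap E}$. The first inequality follows from

$$\psi_i(y+\tau't_i)\le\psi_i(\max\{y,\tau't_i\})+\tau't_i\,\psi_i'(\tau't_i).$$

For the second, start from $\tau'v_{Y'}(T)\le\sum_i\tau't_i\,\psi_i'(w_i(Y'))$. If $w_i(Y)\ge\tau't_i$, the $i$th summand is at most that of $S(\tau')$.

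Otherwise $w_i(T\cap Y)\le t_i/4$. At most $1/(\delta\tau')$ elements of $T\setminus Y$ lie outside $E$, and each has weight at most $\delta w_i(M)/4\le\delta\tau't_i/4$. Therefore $w_i(x)\ge\tau't_i/2$. Multiplying (4) by $\rho\tau't_i/w_i(x)$ gives

$$\tau't_i\,\psi_i'(w_i(Y'))\le\tau't_i\,\psi_i'(\tau't_i/4)+2\eta\rho.$$

This proves (7). Our choice of $\eta$ ensures $(1+6k)\eta\rho\le\tau v_Y(T)$. Combining (7), the monotonicity of $G_\tau(Y)-G_\tau(M)$, and (6), we get

$$\Phi_{\tau'}(Y')\le\Phi_\tau(Y)+4S(\tau'). \tag{8}$$

**Trimming.** Let $V_0=\{j:f(j)\le2\}$, which contains $T$. Process all candidates in nondecreasing order of cost. Discard $Y'$ if a previously kept candidate $Y''$ satisfies

$$f(j|Y'')\le f(j|Y'\setminus j)+1/n\qquad\text{for all }j\in V_0. \tag{9}$$

To bound the number kept, define

$$\Gamma_i(Y)=\sum_{j\in V_0}\big[\psi_i(w_i(Y)+w_i(j))-\psi_i(w_i(Y))\big]\in[0,2n].$$

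Every summand is nonincreasing in $w_i(Y)$. So if two sets have values of $\Gamma_i$ within $1/(kn)$, then corresponding summands are also within $1/(kn)$. For fixed $j$, the sum of these summands over $i$ lies between $f(j|Y)$ and $f(j|Y\setminus j)$. Thus (9) holds whenever all $k$ values $\Gamma_i$ agree within $1/(kn)$. At most $(2kn^2+1)^k$ sets are kept at any scale, and the running time is polynomial.

If $Y'$ is discarded in favor of $Y''$, then $f(Y'')\le f(Y')$. Since $\sum_{j\in Y'}f(j|Y'\setminus j)\le f(Y')$, inequality (9) gives

$$v_{Y''}(T)\le v_{Y'}(T)+f(Y')+1.$$

If $\Phi_{\tau'}(Y')\le1$, then $f(Y')\le1+G_{\tau'}(M)\le3$. In that case the replacement increases the potential by at most $12\tau'$.

**Completing the proof.** Since $w_i(M)\ge t_i/n\ge\tau_0t_i$, we have $\Phi_{\tau_0}(M)\le3S(\tau_0)$. By induction using (8), the list at scale $\tau_s$ contains a set of potential at most

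$$\sum_{s'\le s}\big(4S(\tau_{s'})+12\tau_{s'}\big)\le\frac{64}L+\frac{24}K\le\frac{88}L<1.$$

Let $Y$ be this set at the final scale $\tau=\tau_N$. By (6),

$$[G_\tau(Y)-G_\tau(M)]+\tau v_Y(T)\le88/L.$$

Hence $v_Y(T)\le K^2$, and we may take $C=K^2$. Finally, $M\subseteq Y\cap T$ implies

$$w_i(Y\cup T)\le(1+\tau)t_i+\max\{w_i(Y),\tau t_i\}-\max\{w_i(M),\tau t_i\}.$$

The last maximum is at most $t_i$. Concavity therefore gives

$$f(Y\cup T)\le(1+\tau)f(T)+G_\tau(Y)-G_\tau(M)\le(1+\epsilon)f(T).\qquad\square$$

### 3.4 Approximation guarantees

**Theorem 6.** *Fix $k$ and $\epsilon>0$. Given only a value oracle for a function $f$ of rank at most $k$, a randomized polynomial time algorithm outputs a list $\mathcal L$ of affine functions $\ell(X)=p_0+p(X)$ with nonnegative coefficients. With probability at least $1-2^{-n}$,*

$$f(X)\le\min_{\ell\in\mathcal L}\ell(X)\le(1+\epsilon)f(X)\qquad\text{for all }X\subseteq V.$$

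*Proof.* Assume $\epsilon\le1$. Include $\ell(X)=\sum_{j\in X}f(j)$, which handles all sets of cost zero. Take $C$ from Lemma 5, put $\eta=\epsilon^2/(6C)$, and take $\delta$ from Lemma 4.

Enumerate a set $Y$ from Lemma 5, a set $A$ of at most $1/\delta$ elements, and a positive number $\rho=(C/\epsilon)2^tf(j)$ with $j\in V$ and integer $0\le t\le\lceil\log_2n\rceil$. Put

$$Y'=Y\cup A,\qquad E=\{j\notin Y':f(j|Y')\le\delta\rho\},\qquad h=f(\cdot|Y')/\rho.$$

Apply Lemma 4 to $h$ on $E$. For each $u\in\mathcal U$, compute

$$\theta=2\eta+\max\{h(Z)-u(Z):Z\in\mathcal Z(u)\cup\{\emptyset\}\},$$

and include the affine function

$$\ell(X)=f(Y')+\rho\big[\theta+(u+2\theta v)(X\cap E)\big]+\sum_{j\in X\setminus E}f(j|Y').$$

We first show that every such function is an upper bound. By Lemma 4(i), $h(X)\le\theta+u(X)$ whenever $v(X)\le1$. Any $X\subseteq E$ splits into at most $1+2v(X)$ parts of mass at most one. Subadditivity then gives

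$$h(X)\le\theta+u(X)+2\theta v(X).$$

Hence $\ell(X)\ge f(X\cup Y')\ge f(X)$ for every $X\subseteq V$.

Now fix $T$ with $f(T)>0$, and take the set $Y$ that Lemma 5 provides. Choose $\rho$ between $Cf(T)/\epsilon$ and $2Cf(T)/\epsilon$. Let $A=\{j\in T:f(j|Y)>\delta\rho\}$, which has at most $1/\delta$ elements. Then $T'=T\setminus Y'$ lies in $E$ and has mass at most $\epsilon$.

By Lemma 4(ii), some $u\in\mathcal U$ has $\theta+u(T')\le h(T')+3\eta$. For this choice,

$$\ell(T)\le f(Y')+\rho(1+2\epsilon)\big(h(T')+3\eta\big)\le(1+2\epsilon)\big(f(Y\cup T)+3\eta\rho\big)\le(1+2\epsilon)^2f(T).$$

Replacing $\epsilon$ by $\epsilon/8$ completes the proof. $\square$

The reductions used for PLA now apply to $\mathcal L$.

**Corollary 7.** *For fixed $k$ and $\epsilon$, the following guarantees are attainable in randomized polynomial time with value oracles for $f$ and $g$. Here $X^*$ denotes an optimal solution.*

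1. *For Problem 1, a factor $(1+\epsilon)\alpha$, provided nonnegative modular costs can be approximated within $\alpha$ over $\mathcal C$.*
2. *For Problem 2, a set with $f(X)\le(1+\epsilon)f(X^*)$ and $g(X)\ge(1-1/e)c$. For nonzero integer valued $g$, also a feasible set within a factor $(1+\epsilon)(1+\ln g(V))$.*
3. *For Problem 3, a set with $f(X)\le(1+\epsilon)b$ and $g(X)\ge(1-1/e)g(X^*)$.*
4. *For Problem 4, a factor $(1+\epsilon)e/(e-1)$.*

*Proof.* Every $\ell=p_0+p$ in $\mathcal L$ bounds $f$ from above, and one has $\ell(X^*)\le(1+\epsilon)f(X^*)$. We solve a modular cost problem for each $\ell$ and keep the best admissible answer.

For Problem 1, use the assumed algorithm with costs $p$. For the feasible version of Problem 2, use Wolsey's greedy algorithm, whose factor is at most $1+\ln g(V)$ [18].

For the remaining claims, use Sviridenko's $(1-1/e)$-approximation for monotone submodular maximization under a modular budget [16]. In Problem 3, the budget on $p$ is $(1+\epsilon)b-p_0$. In Problems 2 and 4, guess a budget between $p(X^*)$ and $(1+\epsilon)p(X^*)$. In Problem 4, also guess an element outside $X^*$ and exclude it. Finally, rescale $\epsilon$. $\square$

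The closest earlier results that we know for value oracles concern coverage functions. These have $(1+\epsilon)$ sketches of polynomial size [1], and those with a small universe can be reconstructed exactly from queries [2]. In Definition 1, coverage corresponds to $0/1$ weights and multiples of $\min\{y,1\}$. Theorem 6 permits arbitrary weights and arbitrary concave functions.

Sums of functions of linear forms have also been learned from queries in continuous domains [3, 5, 13]. In particular, [5] uses second derivatives to identify the hidden directions. Those algorithms evaluate the function at real points, whereas a set function oracle cannot scale or slightly perturb a coordinate.

Several of our ingredients are standard. The sign argument in Lemma 3 is the rearrangement, or Monge, inequality for concave functions. Lemma 2 is a second-order analogue of the greedy contraction of large gains in [8]. The trimming in Lemma 5 follows approximation schemes for knapsack [9].

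## 4 Hardness at Rank Two

When the summands are visible, a sum of two truncations can be minimized exactly by solving four modular problems. When they are hidden, even this class has no FPTAS.

**Theorem 8.** *Let $q\ge1$ be an integer, $n\ge8q$, and $\epsilon=1/(12q)$. Suppose an algorithm makes at most $Q$ value queries and, with probability at least $1/2$, finds a $(1+\epsilon)$-approximation to $\min\{f(X):|X|\ge2q\}$ for every $f$ of rank at most two. Then*

$$Q+1\ge\frac12\Big(\frac n{8q}\Big)^{q+1}.$$

*Proof.* For $R\subseteq V$, define

$$f_R(X)=\min\Big\{|X|+\frac{|X\cap R|}{3q},\ 2q+\frac13\Big\}+\min\Big\{|X|-\frac{|X\cap R|}{3q},\ 2q+\frac13\Big\}.$$

Both modular functions have positive weights, so $f_R$ has rank at most two. Choose $R$ uniformly among sets of size $2q$.

If $|X|<2q$, neither term is truncated and the perturbations cancel. If $|X|>2q$, both terms equal $2q+1/3$. If $|X|=2q$, then

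$$f_R(X)=4q-\frac{\max\{0,\ |X\cap R|-q\}}{3q}.$$

Thus $f_R(X)\ne f_\emptyset(X)$ only when $|X|=2q$ and $|X\cap R|>q$. For a fixed $X$, this has probability at most

$$\binom{2q}{q+1}\Big(\frac{2q}n\Big)^{q+1}\le\Big(\frac{8q}n\Big)^{q+1}.$$

Fix the algorithm's random choices, and run it on $f_\emptyset$. Its queries and its output form at most $Q+1$ sets, all independent of $R$. If $f_R$ agrees with $f_\emptyset$ on all of them, the run on $f_R$ is identical. Its output is then infeasible or costs at least $4q$. But $f_R(R)=4q-1/3$, and $(1+\epsilon)(4q-1/3)<4q$. The success probability is therefore at most $(Q+1)(8q/n)^{q+1}$. $\square$

For fixed $\epsilon$, this gives $n^{\Omega(1/\epsilon)}$ queries. Taking $n=16q$ gives $Q\ge2^q-1$, which rules out an FPTAS unconditionally.

## 5 Conclusions

We have separated the two assumptions behind the known algorithms for discounted cooperative costs. Constant rank alone suffices for their approximation factors. Polynomial dependence on $1/\epsilon$, however, is lost when the summands are hidden.

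Our algorithm is not practical. For fixed $k$, the exponent of its running time is $2^{O(1/\epsilon)}$, while Theorem 8 only forces $\Omega(1/\epsilon)$. Closing this gap is a natural next step. Our result also does not reach the logarithmic ranks considered in [10], and it remains open whether a constant factor can be obtained with a number of queries polynomial in both $n$ and $k$.
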